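# Model Reduction of Linear Switched Systems without Quadratic Stability: Damped Balancing, Stability Preservation, and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual guarantees for balanced truncation of linear switched systems under arbitrary switching need a common quadratic Lyapunov function. We remove this requirement. Our method starts from the Gramians of Pontes Duff, Grundel and Benner, which solve two generalized Lyapunov equations, shifted if necessary. It balances fractional powers of these Gramians, truncates, and adds a diagonal damping. Given $K$ and $\alpha$, the reduced model is exponentially stable along every switching signal for which the original transition matrix is bounded by $Ke^{-\alpha(t-\tau)}$. Along these signals, its $L_2$ error is bounded by a power of the first neglected Hankel singular value. The constants are large, but they do not involve the dimension. We also prove a converse: for systems with uniformly bounded matrices that are uniformly stable under arbitrary switching, the method is optimal up to a power among all models of the same order. Two examples show that projection alone cannot always preserve stability, and that the loss of a power is unavoidable.

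## 1 Introduction

The object of this paper is a linear switched system (LSS) in continuous time,
$$
\Sigma:\qquad \dot x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\quad x(0)=0,\qquad y(t)=C_{q(t)}x(t), \tag{1}
$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. The switching signal $q$ takes values in $\Omega=\{1,\dots,M\}$ and has finitely many jumps on bounded intervals. Let $\Phi_q(t,\tau)$ be the transition matrix. For $K\ge1$ and $\alpha>0$, we call $q$ **$(K,\alpha)$-stable** if
$$
\|\Phi_q(t,\tau)\|\le Ke^{-\alpha(t-\tau)}\qquad\text{for all } t\ge\tau\ge0 .
$$
Model reduction asks for a stable LSS $\hat\Sigma$ of order $r\ll n$ whose output $\hat y$ is close to $y$.

Without switching, the best error of order $r$ lies between the first neglected Hankel singular value and twice the sum of the neglected ones [1]. For LSS, the standard approach [2, 3], which goes back to work on parameter-varying systems [4], uses matrices $X,Y>0$ satisfying the linear matrix inequalities (LMIs)
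$$
A_jX+XA_j^T+B_jB_j^T\le0,\qquad A_j^TY+YA_j+C_j^TC_j\le0,\qquad j\in\Omega. \tag{2}
$$
By [3, Theorem 6], balancing $X,Y$ and truncating to order $r$ gives, for every $q$,
$$
\|y-\hat y\|_{L_2}\le2\sum_{k>r}\sqrt{\lambda_k(XY)}\;\|u\|_{L_2}, \tag{3}
$$
where the eigenvalues are in decreasing order. These LMIs are expensive to solve. Moreover, a system that is exponentially stable under arbitrary switching may have no common quadratic Lyapunov function [5], and then (2) has no solution.

Pontes Duff, Grundel and Benner [6] replaced (2) by two linear matrix equations and showed that the ranges of the solutions are the reachable and observable spaces. They obtained stability preservation and an error bound under an assumption that forces these solutions to satisfy (2), and they asked whether a weaker assumption suffices. Other guarantees concern a sufficiently large dwell time [7] or an embedding into a larger time-invariant system [8]. The approach of [6] was extended to descriptor systems and inexact Gramians in [9]. Its most recent form, the piecewise balanced reduction described in [10], accounts for violated LMIs through an a posteriori estimator, which in general needs trajectories of full dimension. We know of no earlier method with stability preservation and an a priori error bound for all exponentially stable LSS.

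We give such a method, based on the equations of [6]. It assumes only exponential stability with known constants $K,\alpha$, and only along the signals of interest. Let $\sigma_k$ be the Hankel singular values of the (possibly shifted) Gramians of [6], and let $\mathrm{opt}_r$ be the best worst-case error of any LSS of order at most $r$. For systems that are stable under arbitrary switching we obtain
$$
c^{-1}\sigma_{r+1}^{1/\eta}\ \le\ \mathrm{opt}_r\ \le\ \|\Sigma-\hat\Sigma\|\ \le\ c\,\sigma_{r+1}^{\eta}. \tag{4}
$$
Here $\hat\Sigma$ is stable and has order $r$. The constants $c,\eta>0$ depend only on $K,\alpha,M$ and bounds for the system matrices. Thus the question of [6] has a positive answer for a modified algorithm. The examples show that both the algorithm and the form of the bound have to change.

Several ingredients have predecessors. Shifting an unstable system before balancing is a familiar device. Damping the weakest retained states is in the spirit of spectral viscosity [11, 12]. We control its effect by a commutator estimate of the type found by Rochberg and Weiss in interpolation theory [13].

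**Outline.** Section 2 introduces relaxed Gramians and constructs them from generalized Lyapunov equations. Section 3 presents the algorithm and its guarantees. Section 4 gives the lower bound, Section 5 the examples, and Section 6 the conclusions. The longer proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For $Z>0$, put $\|T\|_Z=\|Z^{-1/2}TZ^{1/2}\|$. Thus $\|T\|_Z\le c$ means $TZT^T\le c^2Z$, and $\|T^T\|_Z=\|T\|_{Z^{-1}}$. For $X,Y\ge0$, put $\sigma_k(X,Y)=\sqrt{\lambda_k(XY)}$. This is the $k$th singular value of $Y^{1/2}X^{1/2}$, and it is monotone in $X$ and $Y$. Finally, $\|\Sigma-\hat\Sigma\|$ is the supremum of $\|y-\hat y\|_{L_2}$ over all $q$ and all $u$ with $\|u\|_{L_2}\le1$.

## 2 Generalized and relaxed Gramians

### 2.1 Generalized Gramians for LSS

Put $A=A_1$ and $D_j=A_j-A_1$, and fix $\mu\ge0$. The *generalized Gramians* are positive semidefinite solutions of
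$$
\begin{aligned}
(A-\mu I)\mathcal P+\mathcal P(A-\mu I)^T+\sum_{j}\big(D_j\mathcal PD_j^T+B_jB_j^T\big)&=0,\\
(A-\mu I)^T\mathcal Q+\mathcal Q(A-\mu I)+\sum_{j}\big(D_j^T\mathcal QD_j+C_j^TC_j\big)&=0 .
\end{aligned} \tag{5}
$$
For $\mu=0$ they are the Gramians of [6]. We write
$$
\sigma_k=\sigma_k(\mathcal P,\mathcal Q),\qquad \rho=\max\{\|\mathcal P\|,\|\mathcal Q\|\}.
$$

The shift serves only to ensure existence. As in [6, 14], it suffices to have $a,b,d>0$ with
$$
\|e^{(A-\mu I)t}\|\le be^{-at}\ \ (t\ge0),\qquad \Big\|\sum_jD_jD_j^T\Big\|,\ \Big\|\sum_jD_j^TD_j\Big\|\le d^2,\qquad b^2d^2<2a. \tag{6}
$$
Indeed, the first equation in (5) is then the fixed point equation of the contraction
$$
P\mapsto\int_0^\infty e^{(A-\mu I)t}\sum_j\big(D_jPD_j^T+B_jB_j^T\big)e^{(A-\mu I)^Tt}\,dt .
$$
Its solution is unique and positive semidefinite, and
$$
\|\mathcal P\|\le\frac{b^2\sum_j\|B_j\|^2}{2a-b^2d^2}. \tag{7}
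$$
This uses only the bound on $\sum_jD_jD_j^T$. The other bound gives the same conclusions for $\mathcal Q$. Every LSS satisfies (6) when $\mu$ is large enough.

### 2.2 Relaxed Gramians

The LMIs (2) make the free dynamics contractive in two norms. We shall allow transient growth in these norms.

**Definition 1 (Relaxed Gramians).** Matrices $X,Y>0$ are *relaxed Gramians with shift $\omega\ge0$* if
$$
A_jX+XA_j^T+B_jB_j^T\le2\omega X,\qquad A_j^TY+YA_j+C_j^TC_j\le2\omega Y,\qquad j\in\Omega. \tag{8}
$$
A signal $q$ is *$(K,\alpha)$-stable relative to $(X,Y)$* if
$$
\|\Phi_q(t,\tau)\|_X,\ \|\Phi_q(t,\tau)^T\|_Y\le Ke^{-\alpha(t-\tau)}\qquad\text{for all }t\ge\tau\ge0 .
$$

A direct passage from the Euclidean norm to a Gramian norm can multiply $K$ by the square root of a condition number, which is huge when the singular values decay quickly. Fractional powers avoid this loss, because of a classical inequality.

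**Proposition 1 (Heinz inequality [15]).** *For $Z>0$ and $T\neq0$, the function $\nu\mapsto\log\|T\|_{Z^\nu}$ is convex on $\mathbb R$. The same holds for a block row $T=[T_1\ \cdots\ T_M]$, if $\|T\|_Z$ denotes the norm of the row with blocks $Z^{-1/2}T_jZ^{1/2}$.*

Both statements follow from the three-lines theorem, since imaginary powers of $Z$ are unitary.

Whenever the generalized Gramians are used, we fix $\omega\ge\mu+\frac12$ such that
$$
A_j+A_j^T+B_jB_j^T\le2\omega I,\qquad A_j+A_j^T+C_j^TC_j\le2\omega I,\qquad j\in\Omega. \tag{9}
$$
Such an $\omega$ always exists. These bounds are one-sided, so strong dissipation does not make $\omega$ large.

**Proposition 2 (Fractional Gramians).** *Let $\mathcal P,\mathcal Q\ge0$ solve (5), let $\alpha,\varepsilon>0$, and put*
$$
\theta=\frac{\alpha}{2\alpha+2\mu+1},\qquad X=(\mathcal P+\varepsilon I)^\theta,\qquad Y=(\mathcal Q+\varepsilon I)^\theta. \tag{10}
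$$
*Then $X,Y$ are relaxed Gramians with shift $\omega$. Every $(K,\alpha)$-stable signal is $(K,\alpha/2)$-stable relative to $(X,Y)$.*

*Proof.* We treat $X$; the argument for $Y$ is its transpose. Put $\gamma=\mu+\frac12$. We first complete a square, as is common for bilinear systems (see, e.g., [16]). From (5) and $(D_j-I)\mathcal P(D_j-I)^T\ge0$ we get
$$
A_j\mathcal P+\mathcal PA_j^T+B_jB_j^T\le2\gamma\mathcal P,\qquad j\in\Omega. \tag{11}
$$

Let $\mathcal X$ be the convex set of positive definite solutions of the first family in (8). It contains $I$ and $\mathcal P_\varepsilon=\mathcal P+\varepsilon I$. The inverses of its elements are the positive definite solutions of
$$
ZA_j+A_j^TZ+ZB_jB_j^TZ\le2\omega Z,\qquad j\in\Omega,
$$
and these also form a convex set. Hence $((1-t)I+t\mathcal P_\varepsilon^{-1})^{-1}\in\mathcal X$ for $0\le t\le1$. The standard formula
$$
\mathcal P_\varepsilon^\theta=\frac{\sin\pi\theta}{\pi}\int_0^1\big((1-t)I+t\mathcal P_\varepsilon^{-1}\big)^{-1}t^{\theta-1}(1-t)^{-\theta}\,dt
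$$
expresses $X$ as an average of these matrices with respect to a probability measure (cf. [17]). Thus $X\in\mathcal X$.

Now let $q$ be $(K,\alpha)$-stable and $\Phi=\Phi_q(t,\tau)$. Integrating (11) gives $\Phi\mathcal P\Phi^T\le e^{2\gamma(t-\tau)}\mathcal P$. Since also $\Phi\Phi^T\le K^2I$, we have $\|\Phi\|_{\mathcal P_\varepsilon}\le Ke^{\gamma(t-\tau)}$. By Proposition 1 and $\theta(\alpha+\gamma)=\alpha/2$,
$$
\|\Phi\|_X\le\|\Phi\|^{1-\theta}\|\Phi\|_{\mathcal P_\varepsilon}^\theta\le Ke^{-\alpha(t-\tau)/2}.\qquad\square
$$

Small singular values stay small under this operation.

**Proposition 3 (Singular values of fractional powers).** *Let $0\le P,Q\le\rho I$, $0<\theta<1$ and $0<\varepsilon\le\rho$. If $\sigma_{r+1}(P,Q)\le\varepsilon$, then*
$$
\sigma_{r+1}\big((P+\varepsilon I)^\theta,(Q+\varepsilon I)^\theta\big)\le3(4\rho\varepsilon)^{\theta/2}.
$$

*Proof.* Call the two powers $X$ and $Y$. Let $\Pi_P,\Pi_Q$ be the spectral projectors of $P,Q$ for $[\varepsilon,\infty)$. Then
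$$
\|X^{1/2}\|\le(2\rho)^{\theta/2},\qquad \|X^{1/2}(I-\Pi_P)\|\le(2\varepsilon)^{\theta/2},
$$
and $X^{1/2}\Pi_P=P^{1/2}F$ with $\|F\|^2\le2^\theta\varepsilon^{\theta-1}$. The same holds for $Y$. So the $(r+1)$st singular value of $\Pi_QY^{1/2}X^{1/2}\Pi_P$ is at most $(2\varepsilon)^\theta\le(4\rho\varepsilon)^{\theta/2}$. This matrix differs from $Y^{1/2}X^{1/2}$ by at most $2(4\rho\varepsilon)^{\theta/2}$ in norm. $\square$

## 3 Model reduction for exponentially stable LSS

### 3.1 Damped balanced truncation

Let $X,Y$ be relaxed Gramians and $s_k=\sigma_k(X,Y)$. In balanced coordinates, $X=Y=S=\operatorname{diag}(s_1,\dots,s_n)$. We leave states with large $s_k$ unchanged and damp the states near the cut strongly. In between, the damping varies slowly with $\log s_k$. Its profile is
$$
\chi(\xi)=\int_{-\infty}^{\xi}\max\{1-|t-1|,0\}\,dt,
$$
which rises from $0$ for $\xi\le0$ to $1$ for $\xi\ge2$. The strong damping makes the truncation harmless. The slow variation makes the damping almost commute with $\Phi_q$, so that the damping itself cannot destroy stability.

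---

**Algorithm 1** Damped balanced truncation for LSS

**Input:** $(A_j,B_j,C_j)_{j\in\Omega}$, relaxed Gramians $X,Y$ with shift $\omega$, constants $K\ge1$ and $\alpha>0$, and an order $1\le r<n$.

**Output:** $(\hat A_j,\hat B_j,\hat C_j)_{j\in\Omega}$.

1. Compute the SVD $X^{1/2}Y^{1/2}=US\tilde U^T$. Let $U_1,\tilde U_1$ consist of the first $r$ columns, and let $S_1=\operatorname{diag}(s_1,\dots,s_r)$.
2. Set $V=X^{1/2}U_1S_1^{-1/2}$ and $W=Y^{1/2}\tilde U_1S_1^{-1/2}$.
3. Set $\lambda=2\omega+\alpha$, $\kappa=K\lambda/\alpha$ and $\ell=\max_j\|A_j\|_X$. Let $\delta$ be either of
$$
\delta_1=2\sum_{k>r}s_k,\qquad \delta_2=\big(7+2\log(1+\ell/\lambda)\big)s_{r+1}.
$$
4. Set $\Gamma_1=\lambda I_r-\lambda\,\chi\!\left(\dfrac1{4\kappa}\log\dfrac{S_1}{10\kappa\delta}\right)$.
5. Return $\hat A_j=W^TA_jV-\Gamma_1$, $\ \hat B_j=W^TB_j$, $\ \hat C_j=C_jV$.

---

The projection and the damping depend on neither the mode nor the switching signal.

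### 3.2 Stability preservation and error bounds

Let $\hat\Phi_q$ be the transition matrix of the reduced model. The first theorem extends (3), up to a constant, to systems with transient growth.

**Theorem 1 (Guarantees for relaxed Gramians).** *Let $\hat\Sigma$ be produced by Algorithm 1. For every signal $q$ that is $(K,\alpha)$-stable relative to $(X,Y)$, and every $u\in L_2$,*
$$
\|\hat\Phi_q(t,\tau)\|\le11\kappa\,e^{-\alpha(t-\tau)/4},\qquad \|y-\hat y\|_{L_2}\le220\,\kappa^4e^{8\kappa}\,\delta\,\|u\|_{L_2}.
$$

*Proof.* See Appendix A. $\square$

Combining this with Section 2 gives the main result.

**Theorem 2 (Guarantees for generalized Gramians).** *Let $\mathcal P,\mathcal Q\ge0$ solve (5), let $\omega\ge\mu+\frac12$ satisfy (9), and let $\|A_j\|\le L$ for all $j$. Fix $K\ge1$, $\alpha>0$ and $1\le r<n$ with $\sigma_{r+1}>0$. Run Algorithm 1 with the matrices (10) for $\varepsilon=\sigma_{r+1}$, with the constants $(K,\alpha/2)$, and with $\delta=\delta_2$, so that $\kappa=K(1+4\omega/\alpha)$. Then, for every $(K,\alpha)$-stable signal $q$ and every $u\in L_2$,*
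$$
\|\hat\Phi_q(t,\tau)\|\le11\kappa\,e^{-\alpha(t-\tau)/8}
$$
*and*
$$
\|y-\hat y\|_{L_2}\le10^4\kappa^4e^{8\kappa}\big(1+\log(1+L)\big)\,\rho^{\theta}\Big(\frac{\sigma_{r+1}}{\rho}\Big)^{\theta/3}\|u\|_{L_2}. \tag{12}
$$

*Proof.* By Proposition 2, Theorem 1 applies, and it remains to bound $\delta_2$. Put $\zeta=(\sigma_{r+1}/\rho)^\theta\le1$, and note that $\theta<\frac12$ and $\lambda\ge1$. Proposition 3 gives $s_{r+1}\le3\sqrt2\,\rho^\theta\zeta^{1/2}$. Also,
$$
\ell\le L(2\rho/\varepsilon)^{\theta/2}\le2^{1/4}L\zeta^{-1/2}.
$$
Since $\zeta^{1/6}\log(1/\zeta)\le6/e$,
$$
\delta_2\le3\sqrt2\,\rho^\theta\zeta^{1/2}\big(8+2\log(1+L)+\log(1/\zeta)\big)\le45\big(1+\log(1+L)\big)\rho^\theta\zeta^{1/3}.\qquad\square
$$

The theorem holds signal by signal. It therefore covers arbitrary switching, dwell time, average dwell time, or any other class of signals over which (1) is uniformly exponentially stable. For a restricted class, individual modes may be unstable. The stiffness $L$ enters only through its logarithm.

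If a common quadratic Lyapunov function exists, the reduced model has one too. The function need not be known.

**Proposition 4 (Quadratic stability preservation).** *In Theorem 2, suppose that some $H$ with $I\le H\le K^2I$ satisfies $A_j^TH+HA_j\le-2\alpha H$ for all $j$. Then there is $\hat H>0$ with $\hat A_j^T\hat H+\hat H\hat A_j<0$ for all $j$.*

*Proof.* See Appendix B. $\square$

## 4 Hankel singular values and the optimal error

Let $\mathrm{opt}_r$ be the infimum of $\|\Sigma-\hat\Sigma\|$ over all LSS $\hat\Sigma$ of the form (1) and of order at most $r$. These competitors need not be stable or be obtained by projection, and their matrices may be arbitrarily large.

**Theorem 3 (Lower bound).** *Assume (6), $\|A_j\|\le L$ with $L\ge1$, and $\|B_j\|,\|C_j\|\le1$. There are $c,\vartheta>0$, depending only on $M,L,a,b,d$, such that*
$$
\sigma_{r+1}\le c\,\mathrm{opt}_r^{\,\vartheta/2}\qquad\text{for all }r<n.
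$$

*Proof.* See Appendix C. $\square$

**Corollary 1 (Optimality up to a power).** *Suppose that all signals are $(K,\alpha)$-stable, that $\|A_j\|\le L$ with $L\ge1$, and that $\|B_j\|,\|C_j\|\le1$. Take $\mu=2K^2ML^2$ and $\omega=\mu+\frac12$. There are $c,\eta>0$, depending only on $K,\alpha,M,L$, such that the model of Theorem 2 satisfies (4) whenever $1\le r<n$ and $\sigma_{r+1}>0$.*

*Proof.* Condition (6) holds with $b=K$, $a=\alpha+\mu$ and $d^2=4ML^2$, and (9) holds as well. By (7), $\sigma_{r+1}\le\rho\le K^2M/(2\alpha)$. Apply Theorems 2 and 3 and take $\eta=\min\{\theta/3,\vartheta/2\}$. $\square$

If (6) holds with $\mu=0$, the same proof gives (4) for the unshifted Gramians, with constants that also depend on $a,b,d$. By [6], the ranges of these Gramians decide whether an exact reduction exists. Estimate (4) shows that their Hankel singular values decide, up to a power, how well an approximate reduction can do.

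## 5 Examples

### 5.1 Example 1: Projection alone does not preserve stability

*For every $n\ge3$ there is an LSS of order $n$, exponentially stable under arbitrary switching, with the following property. Whenever $2\le r\le n-1$ and $W^TV=I_r$, some matrix $W^TA_jV$ has a positive eigenvalue.*

We need a norm in which every projector of rank $2,\dots,n-1$ has norm greater than one. Such norms are known to be generic [18], and we include a short construction.

Call a homogeneous polynomial $F$ of degree six *compatible* with a projector $\Pi$ of rank $r$ if $\nabla F(x)^Tz=0$ for all $x\in\operatorname{range}\Pi$ and $z\in\ker\Pi$. In a basis adapted to $\Pi$, this says that $(n-r)\binom{r+4}{5}$ coefficients of $F$ vanish. The projectors of rank $r$ form a manifold of dimension $2r(n-r)$, and $\binom{r+4}5>2r$ for $r\ge2$. So the compatible pairs $(F,\Pi)$ form a manifold of smaller dimension than the space of all $F$. Hence almost every $F$ is compatible with no projector of rank $2,\dots,n-1$.

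Choose such an $F$ close to $|x|^6$. It is positive away from zero and convex, so $\nu=F^{1/6}$ is a norm. We also write $\nu$ for the induced operator norm. If $\nu(\Pi)=1$, then $F(x+tz)\ge F(x)$ for $x,z$ as above and all $t$, so $F$ is compatible with $\Pi$. By compactness, there is therefore $c>1$ with $\nu(\Pi)\ge c$ for all projectors of these ranks.

Fix $0<\zeta<1$ with $\zeta^2c>1$. Choose finitely many $x_i$ in the unit ball and $f_k$ in the dual unit ball, whose convex hulls contain $\sqrt\zeta$ times these balls. Then $\max_{i,k}f_k^TTx_i\ge\zeta\nu(T)$ for every matrix $T$. Take the modes
$$
A_{ik}=-I+\zeta\,x_if_k^T .
$$
Since $\nu(e^{A_{ik}t})\le e^{-(1-\zeta)t}$, the LSS is exponentially stable under arbitrary switching. However, $W^TA_{ik}V$ has the eigenvalue $-1+\zeta f_k^TVW^Tx_i$, which is at least $-1+\zeta^2c>0$ for some mode.

For this system, no choice of Gramians makes undamped truncation to these orders stable.

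### 5.2 Example 2: The loss of a power is necessary

We adapt the first example of [6]. Let $0<\alpha<1$ and $d=1-\alpha$, and let $J$ be the $n\times n$ lower shift matrix. Put
$$
A_1=-I,\quad A_2=-I+dJ,\quad B_1=0,\quad B_2=e_1,\quad C_1=0,\quad C_2=e_n^T .
$$
This LSS is quadratically stable, and every signal is $(1,\alpha)$-stable. Condition (6) holds with $\mu=0$. The Gramians are diagonal, with
$$
\mathcal P_{kk}=\tfrac12(d^2/2)^{k-1},\qquad \mathcal Q_{kk}=\tfrac12(d^2/2)^{n-k},\qquad \sigma_1=\dots=\sigma_n=\tfrac12(d/\sqrt2)^{n-1}.
$$

The transfer function of mode 2 is $d^{n-1}(s+1)^{-n}$. Let $n>4r+2$. At the points $s=i\tan(k\pi/n)$, $k=0,\dots,2r+1$, it takes the alternating values $(-1)^kd^{n-1}\cos^n(k\pi/n)$. For a transfer function of order at most $r$ without imaginary poles, the real part changes sign at most $2r$ times on the imaginary axis. Using the constant signal $q=2$, we conclude that
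$$
\mathrm{opt}_r\ge d^{n-1}\cos^n\frac{(2r+1)\pi}{n}=(1-o(1))\,d^{n-1}\qquad(n\to\infty,\ r\text{ fixed}).
$$

Hence a bound $\mathrm{opt}_r\le c\,(\sum_{k>r}\sigma_k)^\eta$ with $c$ independent of $n$ forces
$$
\eta\le\frac{\log(1/d)}{\log(\sqrt2/d)}<1 .
$$
In particular, the bound of [6] fails without its LMI assumption, whatever reduced model is used. As $\alpha\to0$, this upper limit for $\eta$ behaves like $2\alpha/\log2$. The exponent in (12) is $\alpha/(6\alpha+3)$ here, so it has the optimal order in $\alpha$.

## 6 Conclusion

Exponential stability with known constants is enough for stability-preserving model reduction of an LSS with an a priori error bound. The reduced model comes from two linear matrix equations, their fractional powers, one balancing step and a diagonal correction. Under the hypotheses of Corollary 1, its error is optimal up to a power, uniformly in the dimension.

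The factor $e^{8\kappa}$ makes our bounds too conservative to serve as numerical certificates in most cases, and the analysis assumes exact Gramians. We do not know whether the dependence on $\kappa$ can be made polynomial without increasing the order.

## A Appendix: Proof of Theorem 1

Definition 1 and the number $\ell$ are invariant under changes of state coordinates, so we assume $X=Y=S$. Fix a signal $q$ as in the theorem and drop it from the notation, so that $A,B,C$ now stand for $A_{q(t)},B_{q(t)},C_{q(t)}$. Note that $\kappa\ge1$.

Let $\Pi$ project onto the first $r$ coordinates, and let $\Pi'=I-\Pi$. Reduced states are padded with zeros. Put
$$
s_*=10\kappa\delta,\qquad s^*=e^{8\kappa}s_*,\qquad E=\chi\Big(\frac1{4\kappa}\log\frac S{s_*}\Big),\qquad\Gamma=\lambda(I-E).
$$
The diagonal matrix $E$ satisfies $0\le E\le I$ and vanishes where $s_k\le s_*$. The matrix $\Gamma$ vanishes where $s_k\ge s^*$. Therefore
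$$
\|ES^{-\nu}\|\le s_*^{-\nu},\qquad\|\Gamma S^{\nu}\|\le\lambda(s^*)^{\nu}\qquad(\nu\ge0). \tag{13}
$$

We need two propositions. The first concerns the damped system before truncation.

**Proposition 5 (Slowly varying damping preserves stability).** *The transition matrix $\Phi_\Gamma$ of $A-\Gamma$ satisfies $\|\Phi_\Gamma(t,\tau)\|\le Ke^{-\alpha(t-\tau)/2}$.*

*Proof.* Suppose that $\|T\|_S,\|T\|_{S^{-1}}\le c$. By Proposition 1, $f(z)=S^zTS^{-z}$ has norm at most $c$ for $|\operatorname{Re}z|\le\frac12$. In particular, $\|T\|\le c$. Cauchy's estimate gives $\|f'\|\le2c$ on the imaginary axis. So the commutator satisfies
$$
\|[S^{i\xi},T]\|=\|f(i\xi)-f(0)\|\le2c|\xi|,\qquad\xi\in\mathbb R .
$$
The function $\max\{1-|t|,0\}$ is the Fourier transform of the probability density $\varphi(\xi)=(1-\cos\xi)/(\pi\xi^2)$. Hence
$$
\chi(t)=\int_{\mathbb R}\frac{e^{i\xi t}-1}{i\xi}\,e^{-i\xi}\varphi(\xi)\,d\xi .
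$$
Substituting $(4\kappa)^{-1}\log(S/s_*)$ for $t$ gives $\|[E,T]\|\le c/(2\kappa)$. With $T=\Phi(t,\tau)$ we obtain
$$
\|\Phi(t,\tau)\|\le Ke^{-\alpha(t-\tau)},\qquad\|[\Gamma,\Phi(t,\tau)]\|\le\frac\alpha2e^{-\alpha(t-\tau)}.
$$

Differentiating $\Phi_\Gamma(t,\xi)\Phi(\xi,\tau)e^{-\Gamma(\xi-\tau)}$ in $\xi$ and integrating yields
$$
\Phi_\Gamma(t,\tau)=\Phi(t,\tau)e^{-\Gamma(t-\tau)}-\int_\tau^t\Phi_\Gamma(t,\xi)\,[\Gamma,\Phi(\xi,\tau)]\,e^{-\Gamma(\xi-\tau)}\,d\xi .
$$
Since $\Gamma\ge0$, the function $\psi(\tau)=e^{\alpha(t-\tau)}\|\Phi_\Gamma(t,\tau)\|$ satisfies $\psi(\tau)\le K+\frac\alpha2\int_\tau^t\psi$. Gronwall's inequality finishes the proof. $\square$

Now fix a bounded interval $[t_0,t_1]$ and $\beta\in\{0,\alpha/4\}$. For signals we use the norm
$$
\|f\|^2=\int_{t_0}^{t_1}e^{2\beta(t-t_0)}|f(t)|^2\,dt,
$$
and for operators the induced norm. Let $R$, $R_\Gamma$ and $R_\lambda$ map $f$ to the solution, with $x(t_0)=0$, of
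$$
\dot x=Ax+f,\qquad\dot x=(A-\Gamma)x+f,\qquad\dot x=(A-\lambda I)x+f,
$$
respectively. Define $\tilde R_\lambda$ in the same way for the truncated equation $\dot x=\Pi((A-\lambda I)x+f)$.

By Proposition 5, $\lambda\|R_\Gamma\|\le2\kappa$ if $\beta=0$, and $\lambda\|R_\Gamma\|\le4\kappa$ if $\beta=\alpha/4$. Since $A-\Gamma=A-\lambda I+\lambda E$, the differential equation for $x-w$ shows that
$$
x=w+R_\lambda(f+\lambda Ex)\quad\Longrightarrow\quad x=R_\Gamma f+(I+\lambda R_\Gamma E)w. \tag{14}
$$

**Proposition 6 (Truncation of the shifted system).** *If $z=(\tilde R_\lambda-R_\lambda)(Bu+\sqrt\lambda\,S^{1/2}v)$, then*
$$
\|Cz\|^2+\lambda\|S^{1/2}z\|^2\le\delta^2\big(\|u\|^2+\|v\|^2\big).
$$

*Proof.* Multiply all signals by $e^{\beta(t-t_0)}$. The claim becomes an unweighted bound for the truncation error of the LSS
$$
\mathbf A_j=A_j-(\lambda-\beta)I,\qquad\mathbf B_j=\begin{bmatrix}B_j&\sqrt\lambda S^{1/2}\end{bmatrix},\qquad\mathbf C_j=\begin{bmatrix}C_j\\ \sqrt\lambda S^{1/2}\end{bmatrix},
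$$
with input $\mathbf u=(u,v)$. As $\lambda\ge2(\omega+\beta)$, this LSS satisfies (2) with $X=Y=S$. The case $\delta=\delta_1$ follows from (3) and causality.

For $\delta=\delta_2$, we use $\ell$ only through the inequalities
$$
\|\Pi'S^{-1/2}A_jS^{1/2}\Pi\|\le\ell,\qquad\|S^{-1/2}B_j\|^2\le2(\ell+\omega), \tag{15}
$$
the second of which follows from (8). For $g\ge0$, let $R^g$ be the solution operator for $\mathbf A-g\Pi'$, and put $G_g=\mathbf CR^g\mathbf B$. Then
$$
\frac{d}{dg}G_g=-(\mathbf CR^g\Pi')(\Pi'R^g\mathbf B).
$$

Let $x=R^g\mathbf B\mathbf u$ and $\xi=S^{-1/2}x$. From (2) and $\mathbf B\mathbf B^T\ge\lambda S$,
$$
\frac d{dt}|\xi|^2\le-|\mathbf B^TS^{-1}x|^2+2\mathbf u^T\mathbf B^TS^{-1}x-2g|\Pi'\xi|^2\le2|\mathbf u|^2-\frac\lambda2|\xi|^2-2g|\Pi'\xi|^2 .
$$
Thus $\|\xi\|\le2\lambda^{-1/2}\|\mathbf u\|$ and $\|\Pi'R^g\mathbf B\|^2\le s_{r+1}/(g+\lambda/4)$. Applied to the adjoint system in reversed time, the same argument gives $\|\mathbf CR^g\Pi'\|^2\le s_{r+1}/(g+\lambda/4)$.

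For large $g$ there is a better estimate. The symmetric part of $S^{-1/2}\mathbf AS^{1/2}$ is negative semidefinite, and so is that of its lower diagonal block. The energy inequality for $\Pi'\xi$ and (15) give
$$
g\|\Pi'\xi\|\le\ell\|\xi\|+\sqrt{2(\ell+\lambda)}\,\|\mathbf u\|\le\sqrt{g_0}\,\|\mathbf u\|,\qquad g_0=16(\ell+\lambda)^2/\lambda .
$$
Consequently,
$$
\int_0^\infty\Big\|\frac d{dg}G_g\Big\|\,dg\le s_{r+1}\left(\int_0^{g_0}\frac{dg}{g+\lambda/4}+\int_{g_0}^\infty\frac{\sqrt{g_0}}{g^{3/2}}\,dg\right)=s_{r+1}\Big(\log\big(1+64(1+\ell/\lambda)^2\big)+2\Big)\le\delta_2 .
$$

As $g\to\infty$, we have $\Pi'x\to0$ in $L_2$. The component $\Pi x$ solves the truncated equation with the extra forcing $\Pi\mathbf A\Pi'x$. Hence $G_g\mathbf u$ tends to the output of the truncated system, which proves the claim. $\square$

We now prove the two assertions of Theorem 1.

**Stability.** Take $\beta=\alpha/4$. By (8) and Proposition 1, $\|e^{A_jt}\|\le e^{\omega t}$ for $t\ge0$, so $A_j+A_j^T\le2\omega I$. Also, $2(\lambda-\omega-\beta)\ge\lambda$.

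Let $\hat x$ be an unforced solution of the reduced model, so that
$$
\dot{\hat x}=\Pi(A-\lambda I)\hat x+\lambda E\hat x .
$$
Let $w$ solve $\dot w=\Pi(A-\lambda I)w$ with $w(t_0)=\hat x(t_0)$. Then $\|w\|^2\le|\hat x(t_0)|^2/\lambda$ and
$$
\hat x=w+z+R_\lambda(\lambda E\hat x),\qquad z=(\tilde R_\lambda-R_\lambda)(\lambda E\hat x).
$$
Apply Proposition 6 with $u=0$ and $v=\sqrt\lambda S^{-1/2}E\hat x$. Since $E$ vanishes where $s_k\le s_*$,
$$
\|Ez\|\le s_*^{-1/2}\|S^{1/2}z\|\le\frac\delta{s_*}\|E\hat x\|=\frac{\|E\hat x\|}{10\kappa}.
$$
By (14), $\|E\hat x\|\le5\kappa(\|w\|+\|Ez\|)$. Hence $\|E\hat x\|\le10\kappa\|w\|$. Finally,
$$
\frac d{dt}\Big(e^{2\beta(t-t_0)}|\hat x|^2\Big)\le e^{2\beta(t-t_0)}\big(-\lambda|\hat x|^2+2\lambda|\hat x||E\hat x|\big)\le\lambda e^{2\beta(t-t_0)}|E\hat x|^2 .
$$
Integration gives $e^{2\beta(t_1-t_0)}|\hat x(t_1)|^2\le(1+100\kappa^2)|\hat x(t_0)|^2$, which proves the stability bound.

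**Error bound.** Take $\beta=0$ and $t_0=0$. For $x=R_\lambda Bu$, (8) gives
$$
\frac d{dt}x^TS^{-1}x\le|u|^2-\lambda x^TS^{-1}x,
$$
so $\sqrt\lambda\|S^{-1/2}R_\lambda B\|\le1$. The hypothesis on $q$ gives $\lambda\|S^{-1/2}RS^{1/2}\|\le\kappa$. Using $R=R_\lambda+\lambda RR_\lambda$, and repeating the argument for the adjoint system, we find
$$
\sqrt\lambda\,\|S^{-1/2}RB\|\le2\kappa,\qquad\sqrt\lambda\,\|CRS^{-1/2}\|\le2\kappa. \tag{16}
$$

The identities $R_\Gamma=R-R_\Gamma\Gamma R=R-R\Gamma R_\Gamma$ imply $R-R_\Gamma=R(\Gamma-\Gamma R_\Gamma\Gamma)R$. By (13) and (16), the error caused by damping is
$$
\|C(R-R_\Gamma)B\|\le4\kappa^2(1+2\kappa)s^*\le120\,\kappa^4e^{8\kappa}\delta. \tag{17}
$$
With $c_0=7\kappa^2e^{4\kappa}$, the same identities give
$$
\sqrt\lambda\,\|ES^{-1/2}R_\Gamma B\|,\ \ \sqrt\lambda\,\|CR_\Gamma ES^{-1/2}\|\ \le\ 2\kappa+4\kappa^2\sqrt{s^*/s_*}\ \le\ c_0-1. \tag{18}
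$$

It remains to bound the error caused by truncation. The reduced state satisfies $\hat x=\tilde R_\lambda(Bu+\lambda E\hat x)$. Put $v=\sqrt\lambda S^{-1/2}E\hat x$ and $N=\|u\|+\|v\|$, which is finite because the interval is bounded. Let $z$ be as in Proposition 6. Then $\|Cz\|$ and $\sqrt\lambda\|S^{1/2}z\|$ are at most $\delta N$, and (14) gives
$$
\hat x=R_\Gamma Bu+(I+\lambda R_\Gamma E)z. \tag{19}
$$
Multiply (19) by $\sqrt\lambda S^{-1/2}E$ and use (13) and (18). This gives
$$
\|v\|\le(c_0-1)\|u\|+\frac{1+2\kappa}{s_*}\,\delta N\le(c_0-1)\|u\|+\frac N2 ,
$$
so $N\le2c_0\|u\|$. Multiplying (19) by $C$ now gives
$$
\|\hat y-CR_\Gamma Bu\|\le c_0\delta N\le98\,\kappa^4e^{8\kappa}\delta\,\|u\|.
$$
Since $y=CRBu$, adding (17) and letting $t_1\to\infty$ completes the proof. $\square$

## B Appendix: Proof of Proposition 4

All signals are $(K,\alpha)$-stable, so $\hat A_1$ is Hurwitz by Theorem 2. Any symmetric $\hat H$ with $\hat A_j^T\hat H+\hat H\hat A_j<0$ for all $j$ is therefore positive definite.

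Suppose that there is no such $\hat H$. By separation, there are $Z_j\ge0$, not all zero, such that $J=\sum_j\hat A_jZ_j$ satisfies $J+J^T=0$. Write $\sum_jZ_j=\Xi\Xi^T$ with $\Xi\in\mathbb R^{r\times N}$ of full column rank. Then $Z_j=\Xi F_j\Xi^T$, where $F_j\ge0$ and $\sum_jF_j=I_N$. Since $J$ is skew-symmetric and vanishes on $\ker\Xi^T$, we have $J=\Xi G\Xi^T$ with $G^T=-G$. Thus $\sum_j\hat A_j\Xi F_j=\Xi G$, and so
$$
\hat{\mathbb A}=\sum_j\hat A_j\otimes F_j+I_r\otimes G
$$
is singular.

Consider the system with the single mode $\mathbb A=\sum_jA_j\otimes F_j+I_n\otimes G$ and with zero input and output matrices. For every symmetric $Z$,
$$
\mathbb A(Z\otimes I)+(Z\otimes I)\mathbb A^T=\sum_j(A_jZ+ZA_j^T)\otimes F_j,
$$
and likewise for the transposes. Hence $\mathbb A$ inherits the inequality for $H$, the inequalities (8), and (11) together with its dual. In particular, $\|e^{\mathbb At}\|\le Ke^{-\alpha t}$. By the last paragraph of the proof of Proposition 2, the constant signal is $(K,\alpha/2)$-stable relative to the relaxed Gramians $X\otimes I$ and $Y\otimes I$.

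Balance these Gramians to $S\otimes I$ and truncate at order $rN$. The first neglected singular value is still $s_{r+1}$. The inequalities (15) hold with the same $\ell$. Indeed, $I\otimes G$ has no off-diagonal block, and $\|\sum_jT_j\otimes F_j\|\le\max_j\|T_j\|$ because the block column $[I\otimes F_j^{1/2}]_j$ is an isometry.

Appendix A therefore applies with the same $\delta_2$, and the damping is $\Gamma_1\otimes I$. The resulting reduced matrix is $\hat{\mathbb A}$, which must then be Hurwitz. This contradicts its singularity. $\square$

## C Appendix: Proof of Theorem 3

We compare $\mathcal P,\mathcal Q$ with Gramians built from actual switching experiments. Define $h$ by $e^{hL}=1+1/(16\sqrt M)$, so that $h\le1/16$. Put
$$
T_j=e^{hA_j},\qquad\Psi_j=h^{-1/2}\int_0^he^{A_jt}\,dt .
$$
For a word $w$ over $\Omega$, possibly empty, let $T_w$ be the corresponding product of the $T_j$. The weights $\pi_{w,j}=(2M)^{-|w|-1}$ sum to one. Define
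$$
P_*=\sum_{w,j}\pi_{w,j}(T_w\Psi_jB_j)(T_w\Psi_jB_j)^T,\qquad Q_*=\sum_{w,j}\pi_{w,j}(C_j\Psi_jT_w)^T(C_j\Psi_jT_w).
$$
We have $\|T_j\|\le\frac{17}{16}$ and $\|\Psi_j\|\le\frac{17}{16}\sqrt h$. So both series converge, and their norms are at most $h\sum_{k\ge1}(289/512)^k<\frac12$.

**Proposition 7.** *We have $\sigma_{r+1}(P_*,Q_*)\le\mathrm{opt}_r$.*

*Proof.* Consider the following experiment. Apply the constant input $h^{-1/2}\xi$ in mode $j$ for time $h$, and zero input afterwards. This input has $L_2$ norm $|\xi|$. Then run the modes in the product $T_vT_w$, and finally mode $i$, each for time $h$. The integral of the output over the last interval, multiplied by $h^{-1/2}$, is $\mathcal H_{vi,wj}\,\xi$, where
$$
\mathcal H_{vi,wj}=(C_i\Psi_iT_v)(T_w\Psi_jB_j).
$$

Let $\hat\Sigma$ have order at most $r$, and define $\hat{\mathcal H}$ from it in the same way. Every finite section of $\hat{\mathcal H}$ has rank at most $r$. By the Cauchy–Schwarz inequality, every block of $\mathcal H-\hat{\mathcal H}$ has norm at most $\|\Sigma-\hat\Sigma\|$.

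Multiply the blocks by $\sqrt{\pi_{v,i}\pi_{w,j}}$. As the weights sum to one, every finite section of the weighted difference has norm at most $\|\Sigma-\hat\Sigma\|$. This bounds the $(r+1)$st singular value of the corresponding weighted section of $\mathcal H$. As the sections grow, that singular value tends to $\sigma_{r+1}(P_*,Q_*)$. $\square$

**Proposition 8.** *There are $c_1>0$ and $\vartheta\in(0,\frac12)$, depending only on $M,L,a,b,d$, such that for all $0<\varepsilon\le\frac12$,*
$$
\mathcal P\le c_1(P_*+\varepsilon I)^\vartheta,\qquad\mathcal Q\le c_1(Q_*+\varepsilon I)^\vartheta .
$$

*Proof.* By transposition it suffices to treat $\mathcal P$. Put $Z=P_*+\varepsilon I\le I$ and $N_j=T_j-I$. The definition of $P_*$ gives $T_jP_*T_j^T\le2MP_*$. Hence $\|T_j\|_Z\le\sqrt{2M}$ and $\|N_j\|_Z\le4\sqrt M$. Since $\|N_j\|\le1/(16\sqrt M)$, Proposition 1 yields $\|N_j\|_{Z^{1/2}}\le\frac12$.

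As $\|hA_j\|<\log2$, we have the expansions
$$
hA_j=-\sum_{k\ge1}\frac{(-N_j)^k}{k},\qquad\Psi_j^{-1}=h^{-1/2}\sum_{k\ge0}\frac{(-N_j)^k}{k+1}.
$$
They give $\|A_j\|_{Z^{1/2}}\le1/h$ and $\|\Psi_j^{-1}\|_{Z^{1/2}}\le2h^{-1/2}$. Moreover,
$$
\Psi_jB_jB_j^T\Psi_j^T\le2MP_*\le2MZ^{1/2}.
$$
Therefore, for $0<\vartheta<\frac12$,
$$
\|Z^{-\vartheta/2}B_j\|^2\le\|Z^{-1/4}B_j\|^2\le8M/h .
$$

Now apply Proposition 1 between $I$ and $Z^{1/2}$, noting that $b\ge1$ and $\mu\ge0$. We get
$$
\|e^{(A_1-\mu I)t}\|_{Z^\vartheta}\le be^{-a_\vartheta t},\qquad\big\|[D_1\ \cdots\ D_M]\big\|_{Z^\vartheta}\le d_\vartheta,
$$
where
$$
a_\vartheta=(1-2\vartheta)a-2\vartheta/h,\qquad d_\vartheta=d^{1-2\vartheta}\big(2\sqrt M/h\big)^{2\vartheta}.
$$
By (6), we can fix $\vartheta>0$ so small that $b^2d_\vartheta^2<2a_\vartheta$. Estimate (7), applied in the coordinates $Z^{-\vartheta/2}x$, then gives
$$
\|Z^{-\vartheta/2}\mathcal PZ^{-\vartheta/2}\|\le\frac{8M^2b^2}{h\,(2a_\vartheta-b^2d_\vartheta^2)}=:c_1.\qquad\square
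$$

To finish the proof of Theorem 3, suppose first that $\mathrm{opt}_r\le\frac12$. For every positive $\varepsilon\in[\mathrm{opt}_r,\frac12]$, Propositions 7 and 8, together with Proposition 3 for $\rho=\frac12$, give
$$
\sigma_{r+1}\le c_1\,\sigma_{r+1}\big((P_*+\varepsilon I)^\vartheta,(Q_*+\varepsilon I)^\vartheta\big)\le3c_1(2\varepsilon)^{\vartheta/2}.
$$
Let $\varepsilon$ tend to $\mathrm{opt}_r$. If instead $\mathrm{opt}_r>\frac12$, Proposition 8 gives $\sigma_{r+1}\le c_1$. In both cases, $\sigma_{r+1}\le3c_1(2\,\mathrm{opt}_r)^{\vartheta/2}$. $\square$

## References

1. K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control* 39, 1984.
2. H. R. Shaker and R. Wisniewski. Generalised gramian framework for model/controller order reduction of switched systems. *Internat. J. Systems Sci.* 42, 2011.
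3. M. Petreczky, R. Wisniewski and J. Leth. Balanced truncation for linear switched systems. *Nonlinear Anal. Hybrid Syst.* 10, 2013. arXiv:1302.0221.
4. G. D. Wood, P. J. Goddard and K. Glover. Approximation of linear parameter-varying systems. *Proc. 35th IEEE CDC*, 1996.
5. W. P. Dayawansa and C. F. Martin. A converse Lyapunov theorem for a class of dynamical systems which undergo switching. *IEEE Trans. Automat. Control* 44, 1999.
6. I. Pontes Duff, S. Grundel and P. Benner. New Gramians for linear switched systems: reachability, observability, and model reduction. arXiv:1806.00406, 2018.
7. I. V. Gosea, M. Petreczky, A. C. Antoulas and C. Fiter. Balanced truncation for linear switched systems. arXiv:1712.02158, 2017.
8. P. Schulze and B. Unger. Model reduction for linear systems with low-rank switching. arXiv:1801.09445, 2018.
9. M. Manucci and B. Unger. Balancing-based model reduction for switched descriptor systems. arXiv:2404.10511, 2024.
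10. M. Kartmann, M. Manucci, B. Unger and S. Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424, 2026.
11. E. Tadmor. Convergence of spectral methods for nonlinear conservation laws. *SIAM J. Numer. Anal.* 26, 1989.
12. S. Sirisup and G. E. Karniadakis. A spectral viscosity method for correcting the long-term behavior of POD models. *J. Comput. Phys.* 194, 2004.
13. R. Rochberg and G. Weiss. Derivatives of analytic families of Banach spaces. *Ann. of Math.* 118, 1983.
14. L. Zhang and J. Lam. On $H_2$ model reduction of bilinear systems. *Automatica* 38, 2002.
15. E. Heinz. Beiträge zur Störungstheorie der Spektralzerlegung. *Math. Ann.* 123, 1951.
16. M. Redmann. Bilinear systems: a new link to $\mathcal H_2$-norms, relations to stochastic systems, and further properties. *SIAM J. Control Optim.* 59, 2021.
17. F. Kubo and T. Ando. Means of positive linear operators. *Math. Ann.* 246, 1980.
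18. A. P. Bosznay and B. M. Garay. On norms of projections. *Acta Sci. Math. (Szeged)* 50, 1986.
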